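# Feature-free Metrics on Mixing Hidden Markov Sources: A Least Metric, and When Smashing Is Forced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a distance between data sources *feature-free* if no finite-state preprocessing, writing one symbol for each symbol read, can increase it. We study such distances on stationary hidden Markov sources whose hidden chain is irreducible and aperiodic, with no bound on the number of states. We prove that, up to a constant factor, there is a least feature-free metric. It is total variation with the probability of an $n$-symbol test replaced by its $n$-th root. Now assume also that the distance survives a vanishing amount of measurement noise. Then a feature-free pseudometric is zero, or discrete, or has the topology of one particular metric $\rho$, obtained by smashing long words of one source against the inverse of the other. Either of two further assumptions makes this exact. A non-discrete distance that obeys the information annihilation principle on slowly rolled three-sided dice is a function of $\rho$. A distance that adds over independent streams, and is finite on memoryless sources of full support, is a constant multiple of $\rho$.

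## I. Motivation & Contribution

To compare two data streams, one usually decides first what to look for. Chattopadhyay and Lipson [1] asked whether this decision can be avoided. They proposed *data smashing*: invert one source, add it to the other, and measure how far the result is from flat white noise (FWN). They offered the resulting distance as a universal metric that needs no features.

Their distance still involves a choice, since it discounts patterns geometrically by length. A preprocessor can turn long patterns into short ones and change the answer. So the underlying question remains. Is there a metric on hidden sources that no feature extractor can improve? If there is, how much freedom is left in choosing it, and must it have anything to do with smashing?

For a single random variable there is a great deal of freedom. Total variation, the Hellinger distance and a continuum of other metrics contract under processing [4]. We show that streams are much more rigid. For mixing hidden Markov sources we prove the following.

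1. Two explicit metrics $\tau$ and $\rho$ are feature-free and have the same topology (Proposition 1).
2. Every feature-free metric is at least a constant multiple of $\tau$. No continuity, additivity or functional form is assumed (Proposition 2).
3. A feature-free pseudometric that is robust to vanishing noise has one of exactly three topologies: trivial, discrete, or that of $\rho$ (Proposition 3).
4. Among these, the non-discrete ones that obey the annihilation principle on slow dice are functions of $\rho$ (Proposition 4). The additive ones, if finite on memoryless sources of full support, are multiples of $\rho$ (Proposition 5).

Sections II–IV introduce the concepts and discuss earlier work. Sections V–VIII contain the proofs, none of which relies on a result of [1]. Section IX treats data requirements, and Section X concludes.

## II. Anti-streams of Words

For positive distributions $p,q$ on a finite set, the inverse of $q$ in [1] is proportional to $1/q$, and a sum is a normalized product. Smashing $p$ against $q$ therefore leaves the *residue*
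$$p\ominus q\ \propto\ p/q,$$
which is flat exactly when $p=q$. We measure its deviation from flatness by
$$h(p,q)=\log\frac{\max_z (p\ominus q)(z)}{\min_z (p\ominus q)(z)}=\max_z\log\frac{p(z)}{q(z)}+\max_z\log\frac{q(z)}{p(z)}.$$
This is Hilbert's projective metric [6].

For sources with memory, [1] forms the residue one symbol at a time, from the next-symbol distributions. We form it from the distributions of whole words of length $n$, divide $h$ by $n$, and let $n$ grow. The result is the metric $\rho$. Corollary 1 shows that this change is necessary.

## III. The Hidden Models

### A. Sources and Stream Operations

Alphabets are finite and have at least two symbols, two of which we call $0$ and $1$. Except where additivity is discussed, the alphabet $\Sigma$ is fixed.

**Definition 1 (Source).** A *presentation* is a family of nonnegative square matrices $M_\sigma$, $\sigma\in\Sigma$, whose sum $M$ is stochastic, irreducible and aperiodic. Let $\pi$ be the stationary vector of $M$. For $w=\sigma_1\cdots\sigma_n$ put $M_w=M_{\sigma_1}\cdots M_{\sigma_n}$. The presented *source* is the stationary process with word probabilities $G(w)=\pi M_w\mathbf 1$. We write $\mathscr H$ for the set of all such sources.

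The *support* of $G$ is the set of words with $G(w)>0$. A source is *positive* if, in some presentation and for some $r$, every $M_w$ with $|w|=r$ has only positive entries.

The class $\mathscr H$ contains the stationary output of every strongly connected aperiodic probabilistic automaton, synchronizable or not. Zero probabilities are allowed.

**Definition 2 (Stream Operation).** A *stream operation* $T$ is a machine with finitely many states and a fixed initial state. On reading a symbol, it draws its next state and one output symbol from a distribution determined by that symbol and its current state. We write $TG$ for the Cesàro limit, over $t$, of the law of the output from time $t$ onward when the input has law $G$.

The limit exists because the hidden state and the machine state together form a finite Markov chain. Sliding-window features, block codes and noisy channels are stream operations. A bounded output delay does not affect $TG$.

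**Definition 3 (Feature-free and Robust Distances).** Let $d$ be a pseudometric on $\mathscr H$ with values in $[0,\infty]$. It is *feature-free* if
$$d(TG,TH)\le d(G,H)$$
for every stream operation $T$, whenever all four processes lie in $\mathscr H$.

Let $N_\epsilon$ replace each symbol, independently with probability $\epsilon$, by a uniform one. We call $d$ *robust* if $d(N_\epsilon G,N_\epsilon H)\to d(G,H)$ as $\epsilon\downarrow0$, for all $G,H$. We call it *discrete* if $\inf_{G\ne H}d(G,H)>0$.

The source $N_\epsilon G$ is presented by $(1-\epsilon)M_\sigma+\epsilon M/|\Sigma|$. It has the same hidden chain as $G$, and it is positive for $\epsilon>0$.

### B. Metric Structure on Model Space

**Notation 1.** A *test* of length $n$ is a function $f:\Sigma^n\to[0,1]$. Its expectation is $G(f)$, and $G_i(f)$ is its expectation from hidden state $i$. A test can be padded to any greater length by ignoring the extra symbols. The sign $\asymp$ means equality up to positive factors that do not depend on the word or on its length.

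**Definition 4 (The Two Metrics).** Put
$$D(G\|H)=\lim_{n\to\infty}\frac1n\max_{|w|=n,\ G(w)>0}\log\frac{G(w)}{H(w)}.$$
The *smashing metric* is
$$\rho(G,H)=D(G\|H)+D(H\|G),$$
and the *root variation* is
$$\tau(G,H)=\lim_{n\to\infty}\ \max_{f:\Sigma^n\to[0,1]}\big|G(f)^{1/n}-H(f)^{1/n}\big|.$$

Lemma 1 shows that these limits exist.

## IV. Key Insight: Rare Patterns Can Be Chained

Suppose that $G$ and $H$ differ only in the exponential rate of a very rare pattern. A machine can watch for that pattern once every $L$ symbols, and thereby toss a slow coin. Heads has probability about $e^{-yL}$ under $G$ and about $e^{-(y+\eta)L}$ under $H$. By discarding some detections, the machine can increase $y$ at will.

Different machines thus give many pairs of coins, each no farther apart than $G$ and $H$. These pairs can be laid end to end. A number of them that does not depend on $L$, together with one cheap step across the fair coin, leads from a coin that almost never shows heads to one that almost always does. The two extreme coins can drive a generator for any given pair of positive sources. By the triangle inequality, a metric that overlooks the rare pattern must overlook everything.

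The hidden state makes the extracted tosses dependent. We control this by running the generator construction a second time, to compare the dependent coin with an independent one.

### A. Contrast with the State of the Art

For distributions on a finite set, Čencov [3] characterized the Fisher metric among Riemannian metrics. Mu, Pomatto, Strack and Tamuz [5] showed that additive divergences which obey data processing, and are finite on bounded pairs, are mixtures of Rényi divergences. The memoryless step of Proposition 5 is close to their theorem, although we prove it directly. Kohlberg and Pratt [7] showed that Hilbert's metric is essentially the only projective metric contracted by all positive matrices. The step about dice in Proposition 4 is an analogue of their result. None of these theorems concerns sources with memory.

For processes, Trejo-Valencia and Ugalde [8] studied a projective distance close to $\rho$, with a supremum over lengths in place of the limit. The $n$-th roots in $\tau$ are familiar from large deviation theory [13]. Divergence rates have been proposed as measures of distinguishability [10] and as a successor to smashing [2]. Wolfer and Watanabe [9] showed that Markov embeddings preserve the Fisher geometry of Markov chains. These works study particular distances, whereas Propositions 2–5 constrain all of them.

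Lemma 3 below is a classical case of Blackwell's comparison of experiments [11]. It is also known as the extremality of randomized response [12].

### B. Limitations & Assumptions

We do not treat periodic hidden chains or infinitely many hidden states. A distance must be defined on all of $\mathscr H$, since our machines may have many states. Nothing is assumed about operations that erase symbols, because these can concentrate the evidence carried per symbol.

Robustness cannot be dropped from Proposition 3 (Remark 1). Finally, being feature-free has a statistical cost: it can require an amount of data exponential in the number of states (Example 1).

## V. Existence of Feature-free Metrics

Fix presentations $(M_\sigma)$ of $G$ and $(M'_\sigma)$ of $H$. Choose $m$ so that $M^m$ and $M'^m$ have positive entries. Then there is $C\ge1$ with the following property. If $f$ is a test and $\tilde f$ applies $f$ after skipping $m$ symbols, then for every hidden state $i$,
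$$G(f)/C\le G_i(\tilde f)\le C\,G(f),\tag{1}$$
and likewise for $H$. The constants depend only on $M$ and $M'$.

If $f$ has length $n$, let $f^{[k]}$ be the product of $k$ consecutive applications of $\tilde f$. It has length $k(n+m)$. The Markov property gives
$$(G(f)/C)^k\le G(f^{[k]})\le (C\,G(f))^k,\tag{2}$$
and likewise for $H$.

**Lemma 1 (Supremum Formulas).** The limits in Definition 4 exist. Moreover,
$$D(G\|H)=\sup_{w:\,G(w)>0}\frac{\log(G(w)/H(w))-2\log C}{|w|+m},\tag{3}$$
and $\tau(G,H)$ is the larger of $\tau^+(G,H)$ and $\tau^+(H,G)$, where
$$\tau^+(G,H)=\sup_n\ \sup_{f:\Sigma^n\to[0,1]}\Big[(G(f)/C)^{\frac1{n+m}}-(C\,H(f))^{\frac1{n+m}}\Big].\tag{4}$$

*Proof.* For a test $g$, the ratio $G(g)/H(g)$ is at most the largest ratio over words of the same length. Apply (2), pad, and let $k\to\infty$. This shows that the lower limits of the two one-sided quantities are at least every term in (3) and (4), respectively.

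Conversely, the upper limits are at most the suprema, because $C$ and $m$ have no effect as $n\to\infty$. For (4) this uses the fact that $(C^{\pm1}v^n)^{1/(n+m)}\to v$ uniformly for $v\in[0,1]$. ∎

A machine can remember information from the remote past. The next lemma shows that this is worth only a constant factor.

**Lemma 2 (Pulling Back a Test).** Let $G,H\in\mathscr H$ have the same support, and let $T$ be a stream operation. There are constants $C',k$ such that, for every test $f$ of length $n$, some test $g$ of length $n+k$ satisfies
$$(TG)(f)\le C'G(g),\qquad H(g)\le C'(TH)(f).$$

*Proof.* Supply the machine's randomness as an i.i.d. finite-valued second input. This leaves the hidden chains unchanged and the two supports equal. A test of the enlarged input averages to a test of the original input. We may therefore assume that $T$ is deterministic. Let $S$ be its state set and $s_0$ its initial state. Write $Su$ for the image of $S$ under a word $u$, and choose $u$ in the support with $|Su|$ minimal.

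For either source, consider the chain of pairs (hidden state, machine state). We claim that a pair $(j,s)$ reached by a path whose label ends in $u$ is recurrent. By irreducibility, any continuation of the hidden path extends to a loop at $j$ whose label $z$ ends in $u$. Then $uz$ lies in the support and $Suz\subseteq Su$. By minimality, $z$ permutes $Su$. Since $s\in Su$, repeating the loop leads back to $(j,s)$. This proves the claim. Recurrent classes are closed, so every path whose label contains $u$ also ends in a recurrent pair.

Let $\mu_G,\mu_H$ be the Cesàro limit distributions of the two pair chains. Each is positive exactly on the accessible recurrent pairs. Let $f_s$ be the test that runs the machine from $s$ and applies $f$ to the output. Then
$$(TG)(f)=\sum_{i,s}\mu_G(i,s)\,G_i(f_s),$$
and likewise for $H$. Hence $(TG)(f)\le G_i(f_s)$ for some $(i,s)$ with $\mu_G(i,s)>0$.

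For each such pair, fix a word $x$ that contains $u$ and labels a path from an initial pair to $(i,s)$. One exists, since we can reach $(i,s)$, continue until $u$ has been read, and return by recurrence. Let $g$ check that the input begins with $x$ and then apply $f_s$. Then
$$G(g)\ge(\pi M_x)(i)\,G_i(f_s),\qquad H(g)=\sum_j(\pi'M'_x)(j)\,H_j(f_s).$$
The coefficient $(\pi M_x)(i)$ is positive. Every $j$ with $(\pi'M'_x)(j)>0$ gives an accessible recurrent pair $(j,s)$, so $\mu_H(j,s)>0$. Both inequalities follow. There are finitely many pairs $(i,s)$, so $C'$ and $k$ can be chosen uniformly. ∎

**Proposition 1 (Existence).** Both $\rho$ and $\tau$ are robust feature-free metrics on $\mathscr H$, where $\rho$ may take the value $\infty$. If $\gamma$ is the least positive entry of the matrices presenting $G$, then for every $H$,
$$\gamma\,\big(1-e^{-\rho(G,H)/2}\big)\le\tau(G,H)\le\rho(G,H).\tag{5}$$
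In particular they define the same topology.

*Proof.* Symmetry and the triangle inequality are immediate, and $D\ge0$. If $D(G\|H)=0$, then (3) gives $G\le C^2H$, so $G=H$ by ergodicity. Thus both terms of $\rho$ are positive for distinct sources.

If the supports differ, then $\rho=\infty$. Padding the indicator of a word that lies in only one support gives $\tau=1$. These values are maximal, so (5) holds and no operation can increase them.

Suppose the supports agree. Lemma 2, applied in both orders, shows that no operation increases $D(G\|H)$, $D(H\|G)$ or $\tau$. For every test of length $n$, the smaller of $G(f)^{1/n}$ and $H(f)^{1/n}$ is at least $e^{-\rho-o(1)}$ times the larger. Hence $\tau\le1-e^{-\rho}\le\rho$. On the other hand, some word $w$ of length $n$ in the support has probabilities differing by a factor of at least $e^{n(\rho/2-o(1))}$. The larger is at least $G(w)\ge\gamma^n\min_i\pi_i$. This gives the left inequality in (5).

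Finally, $N_\epsilon$ does not change $C$ or $m$, and each term of (3) and (4) converges as $\epsilon\downarrow0$. So the lower limit of each noisy distance is at least the noiseless distance. The reverse inequality holds because $N_\epsilon$ is a stream operation. ∎

## VI. Correctness of Stream Operations

In this section $d$ is an arbitrary feature-free pseudometric. We compare it with its own values on a small family of sources.

### A. Slow Dice

A *die* is a distribution on $\{1,2,3\}$, and a *coin* is a die that never shows $3$. Let $\kappa(\theta)$ be the coin that shows $1$ with probability $e^\theta/(1+e^\theta)$. A *garbling* of a pair of distributions is the image of both under one stochastic matrix.

**Definition 5 (Slow Die).** For $L\ge4$, let $Z_L(p)$ be the stationary concatenation of independent *frames* $1^z0^{\ell-z}$. Here $z$ has law $p$, and $\ell$ is independent of $z$ and uniform on $\{L,L+1\}$. Put
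$$\delta_L(p,q)=d(Z_L(p),Z_L(q)),\qquad \omega(a)=\limsup_{L\to\infty}\delta_L(\kappa(aL),\kappa(-aL))\quad(a>0).$$

The two frame lengths make the hidden chain aperiodic, so $Z_L(p)\in\mathscr H$. The pattern $01$ marks each frame boundary, so a machine can read and rewrite frames with a constant delay. Hence the pseudometric $\delta_L$ does not increase under garbling. In particular, permuting the faces leaves it unchanged.

**Lemma 3 (Two-point Synthesis).** Let $p,q$ be coins with $0<q(1)<p(1)<1$. Let $A,B$ be distributions on a finite set such that
$$\frac{p(2)}{q(2)}\,B\le A\le\frac{p(1)}{q(1)}\,B.\tag{6}$$
Then $(A,B)$ is a garbling of $(p,q)$.

*Proof.* The vectors
$$K^1=\frac{q(2)A-p(2)B}{p(1)-q(1)},\qquad K^2=\frac{p(1)B-q(1)A}{p(1)-q(1)}$$
are nonnegative and each sums to one. They satisfy $p(1)K^1+p(2)K^2=A$ and $q(1)K^1+q(2)K^2=B$. ∎

In particular, a pair of coins can be garbled to any pair nested between them. So $\omega$ is nondecreasing, and $\omega(0+)$ exists.

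### B. Generating Sources from Slow Coins

A *frame model* consists of nonnegative matrices $A_w$, $w\in\Sigma^L\cup\Sigma^{L+1}$, on a finite state set, such that $\sum_{|w|=\ell}A_w$ is stochastic for both values of $\ell$. In state $i$ it chooses $\ell$ by a fair toss. It then writes $w\in\Sigma^\ell$ and moves to $i'$ with probability $A_w(i,i')$. The model *generates* $G$ if its output has Cesàro limit law $G$ from every initial state.

**Lemma 4 (Stream Synthesis).** Let frame models $A,B$ on one state set generate $G,H\in\mathscr H$. If coins $p,q$ as in Lemma 3 satisfy (6) for all entries of $A$ and $B$, then $d(G,H)\le\delta_L(p,q)$.

*Proof.* For each state $i$ and length $\ell$, apply Lemma 3 to the two distributions of $(w,i')$. Our machine stores $i$. After reading a complete input frame with parameters $(\ell,z)$, it draws $(w,i')$ from the corresponding $K^z$. It then writes $w$ in place of that frame, with delay $L+2$. On input $Z_L(p)$ it runs the model $A$, and on input $Z_L(q)$ it runs $B$. ∎

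**Lemma 5 (Upper Bound by Coins).** Let $a>D(G\|H)$ and $b>D(H\|G)$ be finite. Suppose that $G,H$ are positive, or that $d$ is robust. Then
$$d(G,H)\le\liminf_{L\to\infty}\delta_L(\kappa(bL),\kappa(-aL)).$$

*Proof.* First let $G,H$ be positive, with hidden state sets $I,J$. Write a long word as $w=xvy$, where $x$ and $y$ have the length $r$ of Definition 1. Every entry of $M_w$ is then comparable to the sum of the entries of $M_v$. Hence $M_w(i,i')\asymp G(w)$, and similarly $M'_w(j,j')\asymp H(w)$. On $I\times J$ define
$$A_w((i,j),(i',j'))=\frac{M_w(i,i')}{|J|},\qquad B_w((i,j),(i',j'))=\frac{M'_w(j,j')}{|I|}.$$
These frame models generate $G$ and $H$. The ratio of corresponding entries is $\asymp G(w)/H(w)$.

The coins $p=\kappa(bL)$ and $q=\kappa(-aL)$ satisfy $p(1)/q(1)\ge e^{aL}/2$ and $p(2)/q(2)\le2e^{-bL}$. So (6) holds for all large $L$, and Lemma 4 applies.

For robust $d$, apply this to the positive pair $N_\epsilon G,N_\epsilon H$, whose values of $D$ are no larger, and let $\epsilon\downarrow0$. ∎

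### C. Extracting Slow Dice from Sources

A *rule* is a randomized map $\phi_L:\Sigma^L\to\{1,2,3\}$. It defines an operation $T_L$ as follows.

1. Choose $\ell\in\{L,L+1\}$ by a fair toss, and read $\ell$ symbols.
2. Apply $\phi_L$ to the first $L$ of them, obtaining $z$.
3. Write $1^z0^{\ell-z}$ in their place, with a constant delay, and repeat.

**Lemma 6 (Exact Extraction).** If $G\ne H$, then $d(G,H)\ge\omega(0+)$. In particular, $\omega(0+)=0$ unless $d$ is discrete.

*Proof.* Consider the vectors $\big((G_i(g))_i,(H_j(g))_j\big)$, where $g$ ranges over real functions of finitely many symbols. They form a finite-dimensional linear space, which is therefore closed.

Choose $w$ with $G(w)\ne H(w)$. Let $g_n$ indicate that the frequency of $w$ in the first $n$ symbols is closer to $G(w)$ than to $H(w)$. By the ergodic theorem, the vectors of $g_n$ converge to $(\mathbf 1,\mathbf 0)$. So some $g$, of some length $n_0$, has $G_i(g)=1$ for all $i$ and $H_j(g)=0$ for all $j$.

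On successive blocks of length $n_0$, toss a coin with success probability $\frac12+g/(2\|g\|_\infty)$. Its conditional success probability does not depend on the hidden state at the start of the block. The tosses are therefore exactly i.i.d., with different biases under $G$ and $H$.

Threshold $\lfloor L/n_0\rfloor$ tosses midway between the two biases. By Hoeffding's inequality, there is $a>0$ such that both error probabilities are at most $e^{-2aL}$ for large $L$. They are positive if we add a sufficiently small chance of error, and they do not depend on the initial state. Lemma 3 now gives a rule whose outcome has law exactly $\kappa(aL)$ from every state of $G$, and exactly $\kappa(-aL)$ from every state of $H$.

Thus $T_L$ maps $(G,H)$ to $\big(Z_L(\kappa(aL)),Z_L(\kappa(-aL))\big)$ for all large $L$. Hence $d(G,H)\ge\omega(a)$. ∎

**Lemma 7 (Approximate Extraction).** Suppose $\omega(0+)=0$. For large $L$, let $\phi_L$ be rules and $p_L,q_L$ dice such that
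$$\Pr(\phi_L=z)\asymp p_L(z)\ \text{ from every state of }G,\qquad \Pr(\phi_L=z)\asymp q_L(z)\ \text{ from every state of }H,$$
with constants independent of $L$. Then $\limsup_L\delta_L(p_L,q_L)\le d(G,H)$.

*Proof.* The process $T_LG$ is generated by the frame model
$$A_{1^z0^{\ell-z}}=\sum_{|x|=\ell}\Pr(\phi_L(x_1\cdots x_L)=z)\,M_x .$$
For each $\ell$ these matrices sum to $M^\ell$, which has positive entries for large $L$. So the chain that runs this model symbol by symbol is irreducible and has cycles of lengths $L$ and $L+1$. Hence $T_LG\in\mathscr H$.

Row $i$ of $A_{1^z0^{\ell-z}}$ has sum $\asymp p_L(z)$. Rescale each nonzero row so that its sum is exactly $p_L(z)$. The resulting frame model generates $Z_L(p_L)$. Its entries are within a factor $e^{\theta}$ of those of $A$, for some $\theta>0$ independent of $L$. By Lemma 4,
$$d(T_LG,Z_L(p_L))\le\delta_L(\kappa(\theta),\kappa(-\theta)).$$
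The upper limit of the right side is at most $\omega(a)$ for every $a>0$, so it is zero. The same argument applies to $H$. The triangle inequality and $d(T_LG,T_LH)\le d(G,H)$ complete the proof. ∎

## VII. The Least Metric & the Three Topologies

**Proposition 2 (Least Feature-free Metric).** Let $d$ be a feature-free pseudometric on $\mathscr H$ that is nonzero on some pair of positive sources. Every feature-free metric qualifies. Then there is $c>0$ such that
$$d(G,H)\ge c\,\tau(G,H)\qquad\text{for all }G,H\in\mathscr H.$$

*Proof.* Replacing $d$ by $\min(d,1)$, we may assume $d\le1$. If $\omega(0+)>0$, the claim follows from Lemma 6, since $\tau\le1$. So suppose $\omega(0+)=0$.

By Lemma 5 and the hypothesis, $\omega(a)>0$ for some $a$. Fix $0<\beta<\min(1,a)$ with $\omega(\beta)\le\omega(a)/2$. The numbers $a$ and $\beta$ depend only on $d$.

Let $G\neq H$ and write $\tau=\tau(G,H)>0$. We may assume $\tau=\tau^+(G,H)$. Put
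$$N=\Big\lceil\frac{2a}{\beta\tau}\Big\rceil\le\frac{3a}{\beta\tau},\qquad\eta=\frac{a-\beta}{N}<\frac{\beta\tau}2 .$$

*(1) A rare pattern.* By (4), there is a test $f$ of some length $n$ such that the numbers $x\ge0$ and $t\in(0,\infty]$ defined by
$$e^{-x}=(G(f)/C)^{\frac1{n+m}},\qquad e^{-x-t}=(C\,H(f))^{\frac1{n+m}}$$
satisfy $e^{-x}(1-e^{-t})\ge\tau/2$. Hence $t\ge(1+x)\tau/2$.

Let $g=f^{[k]}$, where $k$ is the largest integer with $k(n+m)\le\beta L/(1+x)$. For large $L$, the length of $g$ is at most $L-m$, and (2) gives
$$G(g)\ge e^{-\beta L},\qquad H(g)\le e^{-\eta L}\,G(g).\tag{7}$$

*(2) One link.* Fix $y\ge\beta$. Let $\phi_L$ return $1$ with probability
$$\frac14e^{-(y+\eta)L}+\frac{e^{-yL}}{4\,G(g)}\,\tilde g,$$
and return $2$ otherwise. By (7), this probability is at most $1/2$. By (1) and (7), the outcome $1$ has probability $\asymp e^{-yL}$ from every state of $G$, and $\asymp e^{-(y+\eta)L}$ from every state of $H$. Lemma 7 yields
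$$\limsup_L\delta_L\big(\kappa(-yL),\kappa(-(y+\eta)L)\big)\le d(G,H).\tag{8}$$
Exchanging the faces gives the same bound with both signs reversed.

*(3) The chain.* Apply (8) at $y=\beta,\beta+\eta,\dots,a-\eta$. This joins $\kappa(-aL)$ to $\kappa(-\beta L)$ by $N$ links, and $\kappa(\beta L)$ to $\kappa(aL)$ by $N$ more. The triangle inequality gives
$$\omega(a)\le\omega(\beta)+2N\,d(G,H).$$
Therefore
$$d(G,H)\ge\frac{\omega(a)}{4N}\ge\frac{\beta\,\omega(a)}{12a}\,\tau.\qquad∎$$

The constant does not depend on the numbers of hidden states, the mixing times or the transition probabilities. Since $\tau$ is itself feature-free, the bound is optimal up to that constant.

**Proposition 3 (Three Topologies).** A robust feature-free pseudometric $d$ on $\mathscr H$ satisfies exactly one of the following.

1. It is identically zero.
2. It is discrete.
3. There are $c>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $d\ge c\tau$ everywhere, and $d\le\omega(\rho)$ wherever $0<\rho<\infty$.

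In the third case $d$ is a metric with the topology of $\rho$.

*Proof.* If $d$ vanishes on all positive pairs, then it vanishes everywhere by robustness. Otherwise Proposition 2 gives $d\ge c\tau$. If $d$ is not discrete, then $\omega(0+)=0$ by Lemma 6. When $0<\rho(G,H)<\infty$, both terms of $\rho$ are positive. So Lemma 5 applies with $a=b=\rho(G,H)$ and gives $d\le\omega(\rho)$.

The statement about topology follows from (5). The cases are exclusive because distinct memoryless sources can have arbitrarily small $\rho$. ∎

**Remark 1.** Let $d(G,H)$ be $0$ when the supports agree and $1$ otherwise. By Lemma 2, this pseudometric is feature-free. It belongs to none of the three cases. So robustness is needed in Proposition 3, and the nonvanishing hypothesis is needed in Proposition 2.

## VIII. Algebraic Structure Forces Smashing

### A. The Annihilation Principle

**Lemma 8 (Lower Bound by Dice).** Let $d$ be feature-free with $\omega(0+)=0$, and let $0<r<\rho(G,H)$. For large $L$ there are dice $p_L,q_L$ of full support such that
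$$h(p_L,q_L)\ge rL\qquad\text{and}\qquad\limsup_L\delta_L(p_L,q_L)\le d(G,H).$$

*Proof.* Write $r=a+b$ with $0<a<D(G\|H)$ and $0<b<D(H\|G)$. For large $L$ there are words $v,w$ of length $L-m$ such that
$$G(v)>0,\quad H(v)\le e^{-aL}G(v),\qquad H(w)>0,\quad G(w)\le e^{-bL}H(w).$$
Let $\chi_v,\chi_w$ indicate that these words occur after the first $m$ symbols. Define $\phi_L$ to return

- $1$ with probability $\frac18\big(\chi_v+e^{-aL}G(v)\big)$,
- $2$ with probability $\frac18\big(\chi_w+e^{-bL}H(w)\big)$,
- $3$ otherwise.

Define
$$p_L(1)=\tfrac14G(v),\quad q_L(1)=e^{-aL}p_L(1),\qquad q_L(2)=\tfrac14H(w),\quad p_L(2)=e^{-bL}q_L(2),$$
and put the remaining mass on $3$. Then $h(p_L,q_L)\ge rL$. By (1), Lemma 7 applies. ∎

We say that $d$ *obeys annihilation on slow dice* if, for each $L$ and all dice $p,q$ of full support, $\delta_L(p,q)$ depends only on $L$ and $p\ominus q$. This asks for the principle of [1] only for independent rolls of a die.

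**Proposition 4 (Annihilation Determines the Metric).** The following are equivalent for a pseudometric $d$ on $\mathscr H$.

1. It is feature-free, robust and not discrete, and it obeys annihilation on slow dice.
2. It equals $F(\rho)$, where $F:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and subadditive, $F(0)=0$, and $F(\infty)$ means $\sup F$.

*Proof.* Assume (2). The likelihood ratio of a word under $Z_L(p)$ and $Z_L(q)$ is comparable to the product of $p(z)/q(z)$ over its complete frames. Hence $\rho(Z_L(p),Z_L(q))=h(p,q)/L$, which depends only on $L$ and the residue. The other properties follow from Proposition 1 and the assumptions on $F$.

Assume (1). Splitting face $2$ evenly between faces $2$ and $3$ is a reversible garbling of coins. So $\delta_L(\kappa(\theta),\kappa(\theta'))$ depends only on $L$ and $\theta-\theta'$. Put $F(0)=0$ and
$$F(r)=\limsup_L\delta_L(\kappa(rL),\kappa(0))=\omega(r/2).$$
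This function is nondecreasing, and it is subadditive by the triangle inequality. By Lemma 6, $F(0+)=0$. So $F$ is finite and continuous. Lemma 5 gives $d\le F(\rho)$ where $\rho$ is finite. Noisy pairs have finite $\rho$, so robustness extends this bound to $\rho=\infty$.

For the lower bound, we claim that dice of full support with $h=h(p,q)>\theta'>0$ satisfy
$$\delta_L(p,q)\ge\delta_L(\kappa(\theta'),\kappa(0)).\tag{9}$$
Relabel the faces so that $p/q$ is largest at $1$ and smallest at $2$, and fix $\theta\in(\theta',h)$. Put $\tilde p\propto(e^\theta,1,\epsilon)$ and $\tilde q\propto\tilde p\,q/p$. This pair has the same residue as $(p,q)$. Merging face $3$ into face $2$ gives coins that converge to $\kappa(\theta)$ and $\kappa(\theta-h)$ as $\epsilon\downarrow0$. For small $\epsilon$, the pair $\kappa(\theta'),\kappa(0)$ is nested between them. This proves (9).

Lemma 8 and (9) give $d(G,H)\ge F(r')$ for every $r'<\rho(G,H)$. Hence $d\ge F(\rho)$. ∎

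The principle cannot be imposed one symbol at a time. For Markov chains with positive transition probabilities, the difference used in [1] is the chain whose next-symbol distribution, in each state, is the residue of the two next-symbol distributions.

**Corollary 1 (Symbolwise Smashing).** Let $d$ be a robust feature-free pseudometric. Suppose that, on first-order Markov chains with positive transition probabilities, it depends only on this symbolwise difference. Then $d$ is zero or discrete.

*Proof.* Let $\alpha,\alpha'$ have log-odds $1-x$ and $-x$. Let $G_x$ move to the symbol $1$ from any other symbol with probability $\alpha$, and leave $1$ with probability $\alpha'$. In each state, the symbols other than $1$ are equally likely. Define $H_x$ by exchanging $\alpha$ and $\alpha'$.

In every state, the residue gives $1$ exactly $e$ times the weight of each other symbol. So $d(G_x,H_x)$ does not depend on $x$. Along any word, entries to $1$ and exits from $1$ alternate, and their likelihood ratios cancel. Hence
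$$\rho(G_x,H_x)\le2\Big|\log\frac{1-\alpha}{1-\alpha'}\Big|\longrightarrow0\qquad(x\to\infty).$$
In the third case of Proposition 3, the constant $d(G_x,H_x)$ would be positive and would also tend to zero. ∎

### B. Independent Streams

Annihilation need not be assumed at all if distances add. Let $G\otimes G'$ denote two independent sources read in parallel, over the product alphabet. We now let $d$ be defined for every alphabet, and allow stream operations to change the alphabet. We call $d$ *additive* if
$$d(G\otimes G',H\otimes H')=d(G,H)+d(G',H').$$
The metric $\rho$ is additive by its definition, and the proof of Proposition 1 allows a change of alphabet.

**Proposition 5 (Additivity Determines the Metric).** Let $d$ be an additive, robust, feature-free pseudometric that is finite on pairs of memoryless sources of full support. Then $d=c\rho$ for a constant $c\ge0$, where $0\cdot\infty=0$.

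*Proof.* Write $d_0(p,q)$ for the distance between the memoryless sources with positive distributions $p$ and $q$. It is additive and does not increase under garbling.

*(1) An upper bound on $d_0$.* Let $R_x$ be the distribution on $\{1,2\}$ with $R_x(1)=e^{-x}$. Randomly changing $1$ to $2$ shows that $d_0(R_x,R_{x+t})$ is nonincreasing in $x$. Let $\lambda(t)$ be its limit as $x\to\infty$, and put $c=\inf_{t>0}\lambda(t)/t$.

Let $p\neq q$, $a=\max\log(p/q)$ and $b=\max\log(q/p)$. Fix $t>0$, and let a bar denote exchange of the two faces. By Lemma 3, $(p^{\otimes k},q^{\otimes k})$ is a garbling of
$$\big(\bar R_{1+t\lceil kb/t\rceil},\ R_{1+t\lceil ka/t\rceil}\big).$$
Join these coins to $\bar R_1$ and $R_1$ in steps of size $t$. The lengths of the steps converge to $\lambda(t)$ as the subscript grows, and $d_0(\bar R_1,R_1)$ is finite. Thus
$$k\,d_0(p,q)\le k(a+b)\lambda(t)/t+o(k).$$
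It follows that $d_0(p,q)\le c\,h(p,q)$.

*(2) A lower bound on $d_0$.* Fix $0<a'<a$ and $0<b'<b$. Put $p_x=R_x\otimes R_{x+b'}$ and $q_x=R_{x+a'}\otimes R_x$. By additivity, $d_0(p_x,q_x)\ge c(a'+b')$. We show that $(p_x,q_x)$ is a garbling of $(p,q)$ for large $x$.

Take two symbols at which $p/q$ equals $e^a$ and $e^{-b}$. Since $p-q$ has opposite signs at them, we can retain them with probabilities chosen so that retention has the same probability $s>0$ under $p$ and $q$. Given retention, we hold a pair of coins with likelihood ratios $e^a$ and $e^{-b}$.

When nothing is retained, output $(2,2)$. When a symbol is retained, we must produce the pair
$$\frac{p_x-(1-s)\mathbf 1_{(2,2)}}s,\qquad\frac{q_x-(1-s)\mathbf 1_{(2,2)}}s .$$
For large $x$ these are distributions. Their four likelihood ratios converge to $e^{a'-b'}$, $e^{a'}$, $e^{-b'}$ and $1$, all strictly between $e^{-b}$ and $e^a$. So Lemma 3 applies. Letting $a'\uparrow a$ and $b'\uparrow b$, we obtain $d_0=c\,h$.

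*(3) Slow dice.* For two dice of full support, or two nondegenerate coins, we claim
$$L\,\delta_L(p,q)\le d_0(p,q)\le(L+1)\,\delta_L(p,q).\tag{10}$$
In a window of $L$ steps, a slow die begins at most one frame. So the $L$ independent rolls read in the preceding window suffice to drive $L$ independent slow dice, each with its own clock. By additivity this gives the left inequality.

In a window of $L+1$ steps, each of $L+1$ independent slow dice begins at least one frame. Taking the first such roll from each, and writing these with a constant delay, produces one independent roll per step. This gives the right inequality.

*(4) All sources.* By (10), $\omega(a)=2ca$, so $\omega(0+)=0$. Lemma 8 and (10) give $d\ge c\rho$. Lemma 5 and (10) give $d\le c\rho$ where $\rho$ is finite. If $\rho=\infty$ and $c=0$, robustness gives $d=0$. ∎

## IX. Data Requirements & Comparison with Standard Measures

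The smashing metric can be estimated without constructing a model. Given two streams of length $n$, let $\#_1w$ and $\#_2w$ count the occurrences of a word $w$. Define
$$\hat\rho=\frac1k\Big(\max_w\log\frac{\#_1w}{\#_2w}+\max_w\log\frac{\#_2w}{\#_1w}\Big),$$
where $w$ ranges over the words of length $k$ seen in either stream.

**Proposition 6 (Estimation).** Let $k\to\infty$ with $k=o(\log n)$. For streams from any $G,H\in\mathscr H$, the estimate $\hat\rho$ converges in probability to $\rho(G,H)$. It can be computed in $O(n)$ arithmetic operations.

*Proof.* Words outside a support never occur in the corresponding stream. Every other word of length $k$ has probability $n^{-o(1)}$. The hidden chain mixes exponentially fast, so each count has variance $O(nk)$.

Apply Chebyshev's inequality and a union bound over the $|\Sigma|^k=n^{o(1)}$ words. With probability tending to one, every count is within a factor $2$ of its mean. On this event $\hat\rho$ is within $O(1/k)$ of the $k$-th term defining $\rho$, or both are infinite. A sliding index gives all the counts in one pass. ∎

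The convergence is not uniform, and no other feature-free metric avoids this.

**Example 1.** Let $W$ be binary FWN. Let $H_k$ toss a fair coin, except that after $k$ consecutive zeros it writes $0$ with probability $3/4$. This source has $k+1$ states. The word $0^n$ shows that $\tau(H_k,W)\ge1/4$. By Proposition 2, every feature-free metric keeps all the $H_k$ a fixed positive distance from $W$.

The exceptional state has stationary probability at most $2^{2-k}$. Coupling the two sources outside that state shows that their first $n$ symbols differ in total variation by at most $n2^{2-k}$. So detecting this fixed distance takes $\Omega(2^k)$ symbols.

Meanwhile the metric of [1] between $H_k$ and $W$ tends to zero, as do both Kullback–Leibler rates. No metric on $\mathscr H$ that tends to zero along with any of these quantities is feature-free.

## X. Conclusion

On mixing hidden Markov sources, a metric that no finite-state feature can improve does exist, and there is little freedom in choosing it. Every such metric dominates the root variation. If it is robust and not discrete, it has the topology of the smashing metric. Annihilation on slow dice then makes it a function of that metric, and additivity, with finiteness on memoryless sources of full support, makes it a multiple.

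Under these assumptions, the idea in [1] of comparing sources by the flatness of their quotient is forced. The quotient must be taken over whole words, and rare words cannot be discounted.
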